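# HOW INEXACT CAN THE TIME STEPS BE IN AN ALL-AT-ONCE PRECONDITIONER?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioners for parabolic optimal control often contain time sweeps in which every implicit step is replaced by one multigrid cycle. We ask how inexact these steps may be as their number $N$ grows, for symmetric, time-independent mass and stiffness matrices. The answer depends on the initial guess given to the step solver. For backward Euler, a sweep amplifies the relative error of the solver by a worst-case factor of about $2N/\pi$ with the zero guess, at most $2$ with the previous time level, and at most $3/2$ with an exponential average. The least factor over all scalar linear combinations of earlier levels tends to $\sqrt2$. For Crank–Nicolson it tends to $2$, which is achieved by the level before the previous one. For backward Euler we then construct a MINRES preconditioner that uses three applications per time step of any symmetric, spectrally equivalent step solver. For fixed regularization and coercive diffusion, it is uniform in the mesh, the time step $\tau\le1$, and the observation and control sets. For tracking and control on the whole domain it is also uniform in the regularization. With the zero guess, in contrast, a uniformly convergent V-cycle can produce condition numbers that grow like a power of $N$.

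**AMS subject classifications.** Primary 65F08, 65F10, 65M22. Secondary 49M41, 65N55.

**Key words.** PDE-constrained optimization, Saddle point systems, Inexact time stepping, Preconditioning, Multigrid

## 1. Introduction.

When all time steps of a parabolic control problem are treated together and the control is eliminated, the optimality conditions have the matrix

$$\mathcal A=\begin{bmatrix}\mathcal C&\mathcal K^T\\ \mathcal K&-\mathcal R\end{bmatrix}.\tag{1.1}$$

The positive semi-definite blocks $\mathcal C$ and $\mathcal R$ come from the observation and the control, and $\mathcal K$ is the block bidiagonal matrix of the time-stepping scheme. Preconditioners for (1.1) commonly contain a forward and a backward substitution with $\mathcal K$. Each requires $N$ solves with a step matrix $L=M+\tau K$.

Stoll and Wathen [16] replace each of these solves by a single algebraic multigrid cycle. They report that one cycle always sufficed, and they suggest that the smoother's performance on the mass matrix matters. Their eigenvalue analysis is for exact solves. Since a sweep composes $N$ inexact steps, it is natural to ask whether the errors accumulate, and what the cheapest protection against this is.

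Several earlier results are close to this question. Pearson, Stoll and Wathen [10] obtain regularization-robust Schur complement bounds for heat control, again with exact sweeps. To carry such bounds over to inexact solves one needs more than spectral equivalence even when $N=1$, because the step matrix is squared; see Braess and Peisker [2]. For elliptic control, the norms of Schöberl and Zulehner [15, 18] avoid the squaring. The robust space-time preconditioners of [1] use a strong formulation with smooth trial functions. The transform methods of [9, 17] for the state equation allow inexact spatial solvers, but need them for a family of shifted matrices.

Starting an incomplete iteration from earlier time levels is classical in simulation [3, 5], where the aim is to retain the order of accuracy. The stability of the simplest such scheme is covered by Samarskii's theory [13]. A preconditioner needs two-sided bounds for all right-hand sides, which is a different requirement.

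We determine the exact worst-case error amplification for every scalar linear initial guess, and its asymptotic minimum (Theorems 3.3 and 3.4). For a family of simple guesses we prove sharp two-sided bounds that are independent of $N$ (Theorem 5.1). These give a preconditioner for (1.1) that asks only for spectral equivalence of one step solver. No elliptic regularity, mesh condition or Braess–Peisker condition enters. If $\delta<1$ is the energy-norm contraction number of that solver, then for tracking and control on the whole domain, with equal quadrature weights in time,

$$\kappa\le 4.43\left(\frac{1+\delta/2}{1-\delta}\right)^2$$

for every mesh, time step, horizon and regularization parameter (Theorem 5.4). To our knowledge, no such bound was available for sweeps with inexact steps.

Section 2 introduces the problem and the approximate evolutions, and Section 3 compares initial guesses. The preconditioner is described in Section 4 and analyzed in Section 5. Section 6 shows that the zero guess can fail with a standard V-cycle.

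## 2. The problem and its approximate evolution.

We consider $y_t-\nabla^2y=u$ on $\Omega\times(0,T)$, with the control supported in $\Omega_2\subseteq\Omega$. The cost is $\frac\beta2\|u\|^2_{L^2}$ plus a least-squares misfit on $\Omega_1\subseteq\Omega$. As in [16], the misfit is taken either at the final time (the functional $J_1$) or over the whole interval (the functional $J_2$).

Let $M$ and $K$ be the mass and stiffness matrices. Unless stated otherwise, we use only that $M$ is symmetric positive definite and $K$ is symmetric positive semi-definite. Let $\Sigma$ be the $N\times N$ matrix with ones on the first subdiagonal, and put $D=I-\Sigma$. Backward Euler with step $\tau=T/N$ gives

$$\mathcal K=I\otimes L-\Sigma\otimes M,\qquad L=M+\tau K.\tag{2.1}$$

The diagonal blocks of (1.1) are

$$\mathcal C=\begin{cases}e_Ne_N^T\otimes M_1&\text{for }J_1,\\ \tau\operatorname{diag}(q_k)\otimes M_1&\text{for }J_2,\end{cases}\qquad \mathcal R=\frac\tau\beta\operatorname{diag}(q_k^{-1})\otimes M_2.\tag{2.2}$$

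Here $0\preceq M_1,M_2\preceq M$ belong to $\Omega_1$ and $\Omega_2$, and $q_k\in[\frac12,1]$ are quadrature weights.

We write $\mathcal M=I\otimes M$, and similarly $\mathcal L$, $\mathcal B$ and $\mathcal H$. Further, $\|v\|_H^2=v^THv$ and $\operatorname{sym}X=(X+X^T)/2$. For symmetric $X$ and positive definite $Y$, $\kappa(X,Y)$ is the ratio of the largest to the smallest modulus of an eigenvalue of $Y^{-1}X$.

The step solver is a symmetric matrix $B$ with

$$(1-\delta)L^{-1}\preceq B\preceq L^{-1},\qquad 0\le\delta<1.\tag{2.3}$$

Every symmetric positive definite preconditioner can be scaled to satisfy this. A convergent symmetric Galerkin V-cycle satisfies it without scaling, and $\delta$ is its contraction number in the energy norm. The defect $\Delta=B^{-1}-L$ obeys $0\preceq\Delta\preceq\frac{\delta}{1-\delta}L$.

An approximate evolution for $\mathcal Ky=f$ applies the solver once per step, starting from a guess $g_k$:

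$$y_k=g_k+B\,(f_k+My_{k-1}-Lg_k),\qquad y_0=0.\tag{2.4}$$

We allow any linear combination of earlier levels with scalar coefficients, which may depend on $k$ and $N$. Thus $y-g=(W\otimes I)y$ for a unit lower triangular matrix $W$. Multiplying (2.4) by $B^{-1}$ shows that the sweep solves $\hat{\mathcal K}y=f$ exactly, where

$$\hat{\mathcal K}=\mathcal K+W\otimes\Delta.\tag{2.5}$$

The sweep of [16] has $g_k=0$ and $W=I$. It is backward Euler with the stiffness matrix changed to $K+\Delta/\tau$. The guess $g_k=y_{k-1}$ has $W=D$ and changes the mass matrix to $M+\Delta$ instead. We also use the exponential averages

$$g_1=0,\qquad g_{k+1}=(1-r)y_k+rg_k,\qquad 0\le r\le\tfrac13.\tag{2.6}$$

For these, $W=W_r:=D(I-r\Sigma)^{-1}$, and we put $\alpha_r=2/(1+r)\in[\frac32,2]$.

## 3. The choice of the initial guess.

### 3.1. The backward Euler case.

A congruence brings $L$ to $I$ and $M$ to $\operatorname{diag}(a_i)$ with $0<a_i\le1$. We call these *normalized coordinates*. The matrix $B$ need not become diagonal. In these coordinates

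$$\hat{\mathcal K}\mathcal K^{-1}=I+(I\otimes\Delta)\,\mathcal U,\qquad \mathcal U=(W\otimes I)\mathcal K^{-1},\tag{3.1}$$

and $\mathcal U$ is, after a permutation, the direct sum of the matrices $W(I-a_i\Sigma)^{-1}$. This suggests the *amplification factor*

$$\alpha(W)=\max_{0\le a\le1}\|W(I-a\Sigma)^{-1}\|_2 .$$

**Proposition 3.1.** *For all $M$, $K$, $\tau$ and all $B$ satisfying (2.3),*

$$\|(\hat{\mathcal K}-\mathcal K)y\|_{\mathcal L^{-1}}\le\alpha(W)\,\frac{\delta}{1-\delta}\,\|\mathcal Ky\|_{\mathcal L^{-1}}\qquad\text{for all }y.$$

*No smaller constant is valid for this whole class.*

*Proof.* The bound follows from (3.1). For sharpness take one spatial unknown, with $B=(1-\delta)/L$ and $a=M/L$ arbitrary in $(0,1]$. ∎

A single step has relative error at most $\delta/(1-\delta)$, so $\alpha(W)$ is exactly the worst-case price of the evolution. For the guesses (2.6) we have more than a norm bound.

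**Lemma 3.2.** *If $W=W_r$, then $\mathcal U=\frac{\alpha_r}2(I+Q)$ with $\|Q\|_2\le1$.*

*Proof.* Since $\|\Sigma\|_2\le1$, we have $\|(I\pm\Sigma)v\|^2\le2v^T(I\pm\Sigma)v$. Hence

$$\operatorname{sym}(I\pm\Sigma)^{-1}\succeq\tfrac12I.\tag{3.2}$$

Now

$$(I-a\Sigma)W_r^{-1}=(1-a)\big(rI+(1-r)D^{-1}\big)+a(I-r\Sigma).$$

The symmetric parts of the two bracketed matrices are at least $(1+r)/2$ and $1-r$. For $r\le\frac13$ both numbers are at least $1/\alpha_r$, so $\operatorname{sym}\mathcal U^{-1}\succeq I/\alpha_r$. This says that $\|\mathcal Uv\|^2\le\alpha_rv^T\mathcal Uv$ for all $v$, which is equivalent to $\|2\mathcal U/\alpha_r-I\|_2\le1$. ∎

**Theorem 3.3.** *For backward Euler the following hold.*

1. *The zero guess has $\alpha(I)=\big(2\sin\frac{\pi}{4N+2}\big)^{-1}\ge(2N+1)/\pi$.*
2. *The guess (2.6) has $\alpha(W_r)\le\alpha_r$.*
3. *Every unit lower triangular $W$ has $\alpha(W)\ge\sqrt2\,(N+1)^{-1/(2N)}$.*
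4. *There is a real power series $w$ with $w(0)=1$ such that $\alpha(w(\Sigma))\le\sqrt2$ for every $N$.*

*Proof.* (1) The entries of $(I-a\Sigma)^{-1}$ are nonnegative and nondecreasing in $a$, so the maximum is at $a=1$. The singular values of $D$ are $2\sin\frac{(2i-1)\pi}{4N+2}$ for $1\le i\le N$.

(2) The proof of Lemma 3.2 applies to every $a\in[0,1]$.

(3) Let $v_i$ be orthonormal eigenvectors of $\Sigma+\Sigma^T$. The eigenvalues are $2\cos\varphi_i$ with $\varphi_i=i\pi/(N+1)$. For every $a\in[0,1]$,

$$\|Wv_i\|^2\le\alpha(W)^2\|(I-a\Sigma)v_i\|^2\le\alpha(W)^2(1+a^2-2a\cos\varphi_i).$$

Choose $a=\max(\cos\varphi_i,0)$. The last factor is then $\sin^2\varphi_i$ if $\varphi_i<\pi/2$, and $1$ otherwise. Hadamard's inequality and the symmetry $\varphi\mapsto\pi-\varphi$ give

$$1=(\det W)^2\le\prod_{i=1}^N\|Wv_i\|^2\le\alpha(W)^{2N}\prod_{i=1}^N\sin\varphi_i=\alpha(W)^{2N}\,\frac{N+1}{2^N}.$$

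(4) We use the outer function construction of Szegő's extremal problem [6]. Let $\eta(\varphi)=\min_{0\le a\le1}|1-ae^{\mathrm i\varphi}|$. This equals $|\sin\varphi|$ for $|\varphi|\le\pi/2$, and $1$ on the rest of $[-\pi,\pi]$. For $|z|<1$ put

$$w(z)=\sqrt2\,\exp\left(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{\mathrm i\varphi}+z}{e^{\mathrm i\varphi}-z}\log\eta(\varphi)\,d\varphi\right).$$

The Taylor coefficients are real because $\eta$ is even. Also $w(0)=1$, because $\int_{-\pi/2}^{\pi/2}\log|\sin\varphi|\,d\varphi=-\pi\log2$.

For $0\le a<1$, the function $\log|1-az|$ is the Poisson integral of its boundary values, and these dominate $\log\eta$. Hence $|w(z)/(1-az)|\le\sqrt2$ in the disc. The norm of a lower triangular Toeplitz matrix is at most the supremum of its symbol over the disc, so $\|w(\Sigma)(I-a\Sigma)^{-1}\|_2\le\sqrt2$. The case $a=1$ follows by continuity. ∎

The best possible factor therefore tends to $\sqrt2$. The average $g_{k+1}=\frac23y_k+\frac13g_k$ comes within about six percent of this limit and stores only one extra vector.

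### 3.2. The Crank–Nicolson case.

Here $L=M+\frac\tau2K$, and $M$ is replaced by $M-\frac\tau2K$ in the subdiagonal of $\mathcal K$ and in (2.4). The numbers $a_i$ now lie in $(-1,1]$. Proposition 3.1 holds with the maximum in $\alpha(W)$ taken over $[-1,1]$, and we denote that maximum by $\alpha^{CN}(W)$.

**Theorem 3.4.** *For Crank–Nicolson, the guess $g_k=y_{k-1}$ has $\alpha^{CN}\ge(4N+2)/\pi-1$. The guess $g_k=y_{k-2}$ (with $y_{-1}=0$) has $\mathcal U=I+Q$ with $\|Q\|_2\le1$, and $\alpha^{CN}\le2$. Every unit lower triangular $W$ has $\alpha^{CN}(W)\ge2(N+1)^{-1/N}$.*

*Proof.* For the first claim take $a=-1$. Then $D(I+\Sigma)^{-1}=2(I+\Sigma)^{-1}-I$, and $I+\Sigma$ is orthogonally similar to $D$.

For the second claim $W=I-\Sigma^2$, and

$$(I-a\Sigma)W^{-1}=\tfrac{1+a}2(I+\Sigma)^{-1}+\tfrac{1-a}2(I-\Sigma)^{-1}.$$

By (3.2) the symmetric part is at least $\frac12I$, and we conclude as in Lemma 3.2.

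For the third claim, repeat the proof of Theorem 3.3(3) with $a=\cos\varphi_i$ for every $i$. This gives $1\le\alpha^{CN}(W)^{2N}(N+1)^24^{-N}$. ∎

For Crank–Nicolson the previous level thus does not prevent accumulation, while the level before it is asymptotically optimal.

## 4. Preconditioning the optimality system.

We return to backward Euler and use the guess (2.6). With a scalar $\nu>0$ chosen in Section 5, we propose

$$\mathcal P=\begin{bmatrix}\nu^{-1}\hat{\mathcal K}^T\mathcal B\hat{\mathcal K}&0\\0&\nu\mathcal B^{-1}\end{bmatrix}\quad\text{as an approximation of}\quad\mathcal P_0=\begin{bmatrix}\nu^{-1}\mathcal K^T\mathcal L^{-1}\mathcal K&0\\0&\nu\mathcal L\end{bmatrix}.\tag{4.1}$$

Placing the sweeps in the state block follows [8, 14]. The matrix between the two sweeps is the step matrix, where [10, 16] have the mass matrix. This choice is what allows us to work in the energy norm. It is a time-dependent counterpart of the norm $M+\sqrt\beta K$ of [15, 18].

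Inverting the first block of $\mathcal P$ requires $\hat{\mathcal K}^{-1}\mathcal B^{-1}\hat{\mathcal K}^{-T}f$, which appears to need a multiplication by $B^{-1}$. The adjoint sweep supplies this product at no cost. Since $W_r$ is Toeplitz, solving with $\hat{\mathcal K}^T$ is the sweep (2.4), (2.6) in reversed time. Start from $p_{N+1}=g_N=\bar g_N=0$ and compute, for $k=N,\dots,1$,

$$\rho_k=f_k+Mp_{k+1}-Lg_k,\qquad p_k=g_k+B\rho_k,\qquad v_k=\bar g_k+\rho_k,$$

$$g_{k-1}=(1-r)p_k+rg_k,\qquad\bar g_{k-1}=(1-r)v_k+r\bar g_k.$$

By induction $\bar g_k=B^{-1}g_k$ and $v_k=B^{-1}p_k$. A forward sweep with right-hand side $v$ completes the computation. For $r=0$ the two sweeps are simply

$$v_k=v_{k+1}+f_k-\tau KBv_{k+1},\qquad y_k=y_{k-1}+B(v_k-\tau Ky_{k-1}),$$

with $v_{N+1}=y_0=0$.

Together with the second block, one application of $\mathcal P^{-1}$ costs $3N$ applications of $B$ and $O(N)$ products with $M$ and $K$. The matrix $\mathcal P$ is symmetric positive definite, so MINRES applies. In $2i$ steps it reduces the $\mathcal P^{-1}$-norm of the residual at least by the factor $2\big(\frac{\kappa-1}{\kappa+1}\big)^i$, where $\kappa=\kappa(\mathcal A,\mathcal P)$.

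## 5. Eigenvalue analysis.

### 5.1. The inexact sweeps.

The following argument is of the passivity and small-gain type used in feedback theory [4]. It does not require $B$ to commute with any other matrix.

**Theorem 5.1.** *Let $B$ satisfy (2.3), and use the guess (2.6). With $\alpha=\alpha_r$, for all $M$, $K$, $\tau$ and $N$,*

$$(1-\delta)\,\mathcal K^T\mathcal L^{-1}\mathcal K\ \preceq\ \hat{\mathcal K}^T\mathcal B\hat{\mathcal K}\ \preceq\ \frac{(1+(\alpha-1)\delta)^2}{1-\delta}\,\mathcal K^T\mathcal L^{-1}\mathcal K.\tag{5.1}$$

*Neither constant can be improved over this class. The inequalities also hold, with $\alpha=2$, for Crank–Nicolson with the guess $y_{k-2}$.*

*Proof.* In normalized coordinates put $G=I-\mathcal B$. Then $0\preceq G\preceq\delta I$ and $I\otimes\Delta=(I-G)^{-1}G$. We have to bound the singular values of

$$Y=\mathcal B^{1/2}\hat{\mathcal K}\mathcal K^{-1}=(I-G)^{-1/2}(I-G\mathcal V),\qquad\mathcal V=I-\mathcal U.$$

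By Lemma 3.2 or Theorem 3.4, $\mathcal V=bI-\frac\alpha2Q$ with $b=1-\frac\alpha2\in[0,\frac14]$. In particular $\|\mathcal V\|_2\le1$.

For any $v$,

$$v=(I-G)^{1/2}\,Yv+G^{1/2}\,\big(G^{1/2}\mathcal Vv\big).$$

The block row $[(I-G)^{1/2},\,G^{1/2}]$ has norm one. Hence $\|v\|^2\le\|Yv\|^2+\delta\|v\|^2$, which is the lower bound.

For the upper bound write

$$Y=(I-G)^{-1/2}(I-bG)+\tfrac\alpha2(I-G)^{-1/2}GQ.$$

Both $(1-bt)/\sqrt{1-t}$ and $t/\sqrt{1-t}$ increase on $[0,1)$, because $b\le\frac12$. Therefore

$$\|Y\|_2\le\frac{1-b\delta+\alpha\delta/2}{\sqrt{1-\delta}}=\frac{1+(\alpha-1)\delta}{\sqrt{1-\delta}}.$$

For sharpness take one spatial unknown, let $G=\delta I$, and let $a\to0$. Then $Y\to(1-\delta)^{-1/2}\big((1-\delta)I+\delta W_r\big)$. For $v=(1,1,\dots,1)^T$ the vector $W_rv$ stays bounded as $N\to\infty$. For $v=(1,-1,1,\dots)^T$ the vector $W_rv-\alpha_rv$ stays bounded. Since $\|v\|=\sqrt N$, these two vectors attain the two constants in the limit. ∎

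Since $\mathcal L\preceq\mathcal B^{-1}\preceq\mathcal L/(1-\delta)$, the inequalities (5.1) hold with the same constants between $\mathcal P$ and $\mathcal P_0$. Applying them to the norms of the symmetrically preconditioned matrix and of its inverse gives

$$\kappa(\mathcal A,\mathcal P)\le\kappa_\delta\,\kappa(\mathcal A,\mathcal P_0),\qquad\kappa_\delta:=\left(\frac{1+(\alpha_r-1)\delta}{1-\delta}\right)^2.\tag{5.2}$$

It remains to analyze $\mathcal P_0$. We use a variant of the bounds of Rusten and Winther [12].

**Lemma 5.2.** *Suppose $0\preceq C,R\preceq bI$ with $b\ge1$, and $\|X\|_2\le1$. Suppose also that $C+X^TX\succeq\gamma I$ and $R+XX^T\succeq\gamma I$ with $\gamma>0$. Then every eigenvalue $\lambda$ of $\begin{bmatrix}C&X^T\\X&-R\end{bmatrix}$ satisfies*

$$\tfrac12\big(\sqrt{b^2+4\gamma}-b\big)\le|\lambda|\le\tfrac12\big(\sqrt{b^2+4}+b\big).$$

*Proof.* Let $(y,p)$ be an eigenvector. If $\lambda=0$, then $y^TCy+p^TRp=0$. This forces $Cy=Xy=0$ and $Rp=X^Tp=0$, so that $y=p=0$, which is impossible.

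If $\lambda>0$, then $p=(R+\lambda I)^{-1}Xy$ and $y\neq0$. For $\|y\|=1$ we obtain

$$\lambda=y^TCy+(Xy)^T(R+\lambda I)^{-1}Xy.$$

As $b+\lambda\ge1$, the right-hand side lies between $\gamma/(b+\lambda)$ and $b+1/\lambda$. Solving the two quadratic inequalities gives the claim. For $\lambda<0$, exchange the roles of the blocks. ∎

We apply the lemma after the congruence associated with the factors $(\nu\mathcal L)^{-1/2}\mathcal K$ and $(\nu\mathcal L)^{1/2}$ of the two blocks of $\mathcal P_0$.

### 5.2. Both functionals, with arbitrary $\Omega_1$ and $\Omega_2$.

**Theorem 5.3.** *Assume (2.2), (2.3) and $K\succeq\lambda_1M$ with $\lambda_1>0$. Put $\Gamma=\lambda_1^{-2}+(1+\tau)\lambda_1^{-1}$ and $\nu=\tau\sqrt{2/(\beta\Gamma)}$. Then, for both $J_1$ and $J_2$,*

$$\kappa(\mathcal A,\mathcal P)\le(3+2\Gamma/\beta)\,\kappa_\delta.$$

*Proof.* We first show that

$$\tau\mathcal M+e_Ne_N^T\otimes M\preceq(\Gamma/\tau)\,\mathcal K^T\mathcal L^{-1}\mathcal K.\tag{5.3}$$

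By simultaneous diagonalization we may take $M=1$, $K=\lambda\ge\lambda_1$ and $L=1+\tau\lambda$. Let $f=(D+\tau\lambda I)y$. As $\operatorname{sym}D\succeq0$, we have $\|f\|\ge\tau\lambda\|y\|$. Moreover $y_N=\sum_kL^{k-N-1}f_k$. Hence

$$\tau\|y\|^2\le\frac{1+\tau\lambda}{\lambda^2}\,\frac{\|f\|^2}{\tau L},\qquad y_N^2\le\frac{\|f\|^2}{L^2-1}\le\frac1\lambda\,\frac{\|f\|^2}{\tau L}.$$

Adding these proves (5.3).

The left side of (5.3) dominates $\mathcal C$, and $\mathcal R\preceq(2\tau/\beta)\mathcal L$. After the congruence we therefore have $X=I$ and $C,R\preceq\sqrt{2\Gamma/\beta}\,I$. Lemma 5.2, with $\gamma=1$ and $b^2=\max(1,2\Gamma/\beta)$, gives

$$\kappa(\mathcal A,\mathcal P_0)\le\tfrac14\big(\sqrt{b^2+4}+b\big)^2\le b^2+2.$$

Now use (5.2). ∎

A singular observation block needs no special treatment here. The bound does depend on $\beta$.

### 5.3. The functional $J_2$ with $\Omega_1=\Omega_2=\Omega$.

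To remove the dependence on $\beta$ we use the shift of [10]. We build $\mathcal P$ and $\mathcal P_0$ from $K+\beta^{-1/2}M$ in place of $K$, and leave $\mathcal A$ unchanged. With $\sigma=\tau/\sqrt\beta$, the step matrix in the preconditioner becomes $L_\beta=(1+\sigma)M+\tau K$. We choose

$$\nu=\frac{\tau}{\beta(1+\sigma)}.$$

**Theorem 5.4.** *Let $B$ satisfy (2.3) for $L_\beta$. Suppose that, for some $\theta\ge1$,*

$$\theta^{-1}\tau\mathcal M\preceq\mathcal C\preceq\theta\tau\mathcal M,\qquad\theta^{-1}\tfrac\tau\beta\mathcal M\preceq\mathcal R\preceq\theta\tfrac\tau\beta\mathcal M.$$

*Then, for all $M$, $K$, $\tau$, $N$ and $\beta$,*

$$\kappa(\mathcal A,\mathcal P)\le\frac{\sqrt{\theta^2+4}+\theta}{\sqrt{\theta^2+4/(1+\theta)}-\theta}\;\kappa_\delta.$$

*The first factor is less than $4.43$ for equal weights ($\theta=1$) and less than $15.7$ for the trapezoidal rule ($\theta=2$).*

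*Proof.* Let $C_0$ and $R_0$ be the images of $\tau\mathcal M$ and $(\tau/\beta)\mathcal M$ under the congruence. These matrices and $X$ decouple over the eigenvectors of $M^{-1}K$. For one eigenvector take $M=1$ and $\tau K=\mu\ge0$, and put

$$Z=\sigma\big(D+(\mu+\sigma)I\big)^{-1},\qquad t=\frac{1+\sigma}{1+\sigma+\mu}\in(0,1].$$

Then $\nu L_\beta=\tau/(\beta t)$, and

$$X=I-Z,\qquad C_0=Z^TZ/t,\qquad R_0=tI.$$

Since $\operatorname{sym}D\succeq0$, we have $\|Z\|_2\le\sigma/(\sigma+\mu)\le t$. For the same reason $\|(D+\mu I)v\|\le\|(D+(\mu+\sigma)I)v\|$ for all $v$, so $\|X\|_2\le1$. It follows that

$$Z^TZ\preceq C_0\preceq I,\qquad ZZ^T\preceq R_0\preceq I.$$

The Cauchy–Schwarz inequality gives

$$\|v\|^2\le(1+\theta)\big(\theta^{-1}\|Zv\|^2+\|(I-Z)v\|^2\big),$$

and the same holds with $Z^T$. The actual blocks $C$ and $R$ lie within a factor $\theta$ of $C_0$ and $R_0$. Lemma 5.2 therefore applies with $b=\theta$ and $\gamma=1/(1+\theta)$. Finally, (5.2) holds for the shifted stiffness matrix. ∎

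For example, equal weights, $r=\frac13$ and $\delta=0.1$ give $\kappa(\mathcal A,\mathcal P)<6.1$.

## 6. A multigrid example.

We now show that the zero guess can fail for a solver in common use. Let $\Omega=(0,1)^2$ with Dirichlet conditions and $T=1$. We use Q1 elements on the uniform grid with $h=2^{-m}$, and either the lumped or the consistent mass matrix.

Let $B$ be the V-cycle with bilinear interpolation $P$, Galerkin coarse matrices and an exact solve on the grid of width $\frac12$. It uses one damped Jacobi step of weight $\omega$ before and after the coarse correction. In this section $c$ and $C$ denote positive constants that depend only on $\omega$.

**Theorem 6.1.** *Let $\frac23<\omega<\frac89$ and $\tau=4^{-j}$ with $6\le j\le m$. Then (2.3) holds with a $\delta<1$ that depends only on $\omega$. However, the sweep with zero initial guess satisfies*

$$\kappa\big(\hat{\mathcal K}^T\mathcal H^{-1}\hat{\mathcal K},\ \mathcal K^T\mathcal H^{-1}\mathcal K\big)\ge c\,N^{2\log_2(9\omega/2-2)}$$

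*for both $H=M$ and $H=L$.*

After reversing time, the case $H=M$ compares the inexact and the exact Schur complement approximations of [16], with equal weights. For $\omega=\frac45$ the exponent exceeds $1.35$. The choice $m=j$ is allowed, and then $L$ is uniformly equivalent to $M$. The failure is therefore not the squaring effect of [2].

*Proof. Step 1: the sine basis.* On level $l$, with $h_l=2^{-l}$, divide the matrices by $h_l^2$ and multiply the Euclidean inner product by $h_l^2$. The adjoint of $P$ is then $P^*=P^T/4$.

The normalized sine mode $(i_1,i_2)$ is an eigenvector of the level matrix $L_l$. With $t_s=\sin^2(\pi i_sh_l/2)$ and $\varepsilon_l=4^{l-j}$, its eigenvalue and the diagonal entry of $L_l$ are

$$\lambda=(1-\mu_lt_1)(1-\mu_lt_2)+4\varepsilon_l\big(t_1+t_2-\tfrac43t_1t_2\big),\qquad d_l=(1-\mu_l/2)^2+\tfrac83\varepsilon_l.\tag{6.1}$$

For the consistent mass matrix $\mu_l=\frac23$. For the lumped one, $\mu_m=0$ and the Galerkin product gives $\mu_{l-1}=\frac12+\mu_l/4$. Hence $\mu_l=\frac23(1-4^{l-m})$ in that case.

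Interpolation maps a coarse mode to a combination of four fine modes, each with coefficient $\pm p$, where $p=(1-t_1)(1-t_2)$. One of the four is *low*, meaning $t_1,t_2<\frac12$. Different coarse modes give disjoint groups, and every low mode belongs to a group.

The smoother $S_l$ has eigenvalues $1-\omega\lambda/d_l$, and $0<\lambda/d_l\le\frac94$. Put $\Pi_l=L_{l-1}^{-1}P^*L_l$. The error matrices $E_l=I-B_lL_l$ of the cycle satisfy $E_1=0$ and

$$\langle E_lv,v\rangle_{L_l}=\|(I-P\Pi_l)S_lv\|_{L_l}^2+\langle E_{l-1}\Pi_lS_lv,\Pi_lS_lv\rangle_{L_{l-1}}.\tag{6.2}$$

By induction this form is nonnegative, so $B\preceq L^{-1}$.

*Step 2: uniform convergence.* We use McCormick's bound [11], as stated in [7, Lemma 3.1]. Suppose that on each level the smoother is a strict contraction in the energy norm, and that

$$\langle L_l(I-S_l^2)^{-1}u,u\rangle\le C_*\|u\|_{L_l}^2$$

for all $u$ that are $L_l$-orthogonal to the range of $P$. Then the symmetric V-cycle has $\delta\le1-1/C_*$.

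Since $\omega<\frac89$, our smoother is such a contraction, and $L_l(I-S_l^2)^{-1}\preceq Cd_lI$. It thus suffices to show $d_l\|u\|^2\le C\|u\|^2_{L_l}$.

By (6.1), every mode that is not low has $\lambda\ge cd_l$. Consider a group whose low mode has $t_1+t_2=x$. That mode has $p\lambda\ge cxd_l$, while the other three have $p\lambda\le\frac94xd_l$. Orthogonality means that $\sum\pm p\lambda\hat u=0$ over the group, where $\hat u$ denotes the sine coefficients of $u$. So the low coefficient is bounded by $C$ times the sum of the moduli of the other three. The required inequality follows.

*Step 3: the error on the lowest mode.* Let $\psi_l$ be the mode $(1,1)$ on level $l$. Denote its values of $\lambda$, $p$ and $1-\omega\lambda/d_l$ by $\lambda_l$, $p_l$ and $s_l$. Then

$$\Pi_lS_l\psi_l=s_lp_l\frac{\lambda_l}{\lambda_{l-1}}\psi_{l-1},\qquad\tfrac19\le\lambda_l\le1+2\pi^2\tau,\qquad\prod_{l\ge2}p_l\ge c.$$

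Moreover $\|(I-P\Pi_4)\psi_4\|_{L_4}\ge c$, because $L_4\succeq\frac19I$ and $\psi_4$ is not in the range of $P$. Applying (6.2) from level $m$ down to level $4$ gives

$$\langle E_m\psi_m,\psi_m\rangle_{L_m}\ge c\prod_{l=4}^ms_l^2.$$

For $l\ge j-1$ we have $d_l\ge\frac{10}9$ and $\lambda_l\le1.005$. Hence $s_l\ge0.19$ and $1-s_l\le C4^{j-l}$, so these factors have a product of at least $c$.

For $4\le l\le j-2$ we have $d_l\le\frac49(\frac{33}{32})^2+\frac16<0.64$ and $\lambda_l>0.98$. Hence $|s_l|>0.02$. By (6.1),

$$|s_l|=\chi+O(4^{-l}+4^{l-j}),\qquad\chi:=\tfrac94\omega-1\in(\tfrac12,1).$$

The error terms have a bounded sum, so $\prod_{l=4}^m|s_l|\ge c\chi^j$.

Finally, $\Delta-LE_m=\Delta B\Delta\succeq0$. For the lowest fine-grid mode $\psi$, normalized by $\|\psi\|_M=1$, we conclude that

$$\psi^T\Delta\psi\ge c\chi^{2j}.\tag{6.3}$$

*Step 4: the sweep.* Take a unit vector $v$ with $\|Dv\|\le\pi/(2N)$, and put $y=v\otimes\psi$. The mode $\psi$ is an eigenvector of $M^{-1}K$ with bounded eigenvalue, and $N=1/\tau$. Therefore

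$$\|\mathcal Ky\|_{\mathcal H^{-1}}\le\|\mathcal Ky\|_{\mathcal M^{-1}}\le C\tau,\qquad\|y\|_{\mathcal H}\le C.$$

Since $\operatorname{sym}\mathcal K\succeq0$, (2.5) with $W=I$ and (6.3) give

$$\|\hat{\mathcal K}y\|_{\mathcal H^{-1}}\ge\frac{y^T\hat{\mathcal K}y}{\|y\|_{\mathcal H}}\ge c\chi^{2j}.$$

The largest singular value of $\mathcal H^{-1/2}\hat{\mathcal K}\mathcal K^{-1}\mathcal H^{1/2}$ is thus at least $c(2\chi)^{2j}$.

This matrix is block triangular, and its eigenvalues are those of $B^{-1}L^{-1}$. Its smallest singular value is therefore at most $1/(1-\delta)$. The condition number in the theorem is the squared ratio of these two singular values, and $(2\chi)^{4j}=N^{2\log_2(2\chi)}$. ∎

The number $\chi$ is the factor by which the smoother damps constants when it is applied to the consistent mass matrix. On about $j$ coarse levels the mass matrix dominates, and the cycle leaves an error of order at least $\chi^{2j}$. A sweep started from zero tolerates only $\tau=4^{-j}$. This gives a rigorous instance of the link between smoother and mass matrix suggested in [16]. It does not contradict the experiments reported there, which use ten Chebyshev steps and at most $100$ time steps. We do not claim a converse for $\chi\le\frac12$.

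## 7. Conclusions.

The errors of inexact time steps can accumulate in an all-at-once preconditioner, even with a uniformly convergent V-cycle. A suitable initial guess prevents this for every symmetric, spectrally equivalent step solver. The least possible worst-case amplification by scalar linear guesses tends to $\sqrt2$ for backward Euler and to $2$ for Crank–Nicolson.

For backward Euler, combining such a guess with the step matrix between the two sweeps gives explicit eigenvalue bounds for the optimality system, at three solver applications per time step. These bounds cover both functionals and arbitrary subdomains for fixed $\beta$, and they are independent of $\beta$ for tracking and control on the whole domain.

The optimality statements concern the amplification factor and not the condition number of the saddle point system. Nonsymmetric or time-dependent spatial operators are not covered, and we report no numerical experiments.
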